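# The cost of Little's law in proximal load balancing under time-varying load

Claude

*Autonomous unpublished manuscript*

***Abstract*— The proximal controller of Goldsztajn, Paganini and Ferragut optimizes load balancing, scheduling and capacity in a computing system with data locality. It is implemented without knowledge of the arrival rates by using measured delays and Little's law. We determine what this substitution can cost in the fluid model, when each rate varies within a factor $\kappa>1$ of its peak.**

**With instantaneous delay estimates, the long-run cost is at most the optimal cost of $\kappa$ times the peak load. For power costs of degree $d\ge2$, the worst-case ratio to static peak provisioning is exactly $\kappa^d$. If delays are averaged over a window, the worst-case ratio tends to infinity as the window shrinks, for every $\kappa>1$. Both lower bounds use fast periodic bursts, short queues, and an open set of initial conditions from which the controller never leaves a poor routing. A constant dispatcher gain, which needs no estimates, has worst-case ratio one.**

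## I. Introduction

Saddle point dynamics turn a convex program into a set of decentralized control laws. Goldsztajn, Paganini and Ferragut [5] applied them to the joint problem of load balancing, scheduling and right sizing under data locality, with proximal terms that remove the switching of Join-the-Shortest-Queue and MaxWeight. For constant arrival rates, their controller reaches an optimum from every initial condition. The method has since been generalized [4], [12] and adapted to setup delays [8], again with fixed problem data.

The load balancing rule of [5] depends on the arrival rates, which are unknown. Its implementation therefore works with routing fractions, and recovers the ratios of queues to rates from delays through Little's law. For constant rates and exact ratios, this is a change of variables. When the rates vary it gives a different controller, whose behavior was examined in [5] only by simulation.

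How much can this implementation lose? Suppose that the arrival rates stay between $h/\kappa$ and $h$, and let $c^*(\lambda)$ be the optimal cost of a constant load $\lambda$. Provisioning permanently for the peak costs $c^*(h)$, a benchmark that an adaptive controller should at least match. We prove the following for the fluid model.

- With instantaneous estimates, the long-run cost is at most $c^*(\kappa h)$, for every system, load and initial condition. The factor $\kappa$ cannot be reduced.
- With instantaneous estimates and a small cost scale, fast periodic bursts can hold the controller at any one-to-one matching of types to clusters whose marginal costs are less than $\kappa$ times those of the alternatives. This threshold is sharp.
- With estimates averaged over a sufficiently short window, the same happens for *every* matching and every $\kappa>1$.
- With a constant dispatcher gain, the long-run cost is at most $c^*(h)$.

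Existing results on time-varying primal-dual dynamics do not cover this question. Tracking bounds such as [7] rely on strict contraction. Baelde [1] shows, on a linearized model, that a periodic mismatch between the primal and dual updates can cause parametric resonance. Our dispatcher has a mismatch of this kind, but its effect is a persistent bias at the boundary of the feasible set. In routing games, large discrete steps can produce the worst possible average cost through oscillations [3], whereas here the routing barely moves.

Some of our ideas have precedents. The upper bound adapts the comparison with a static decision used for arbitrary inputs by Neely [6] and by Paternain and Ribeiro [9]. Its form recalls the bicriteria bound of Roughgarden and Tardos [11]. The bias is akin to the one found for Adam by Reddi, Kale and Kumar [10], where a normalization discounts rare large gradients. Here the gradients are queues, which are generated by the closed loop and cannot be prescribed.

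Section II recalls the controller. Section III proves the upper bound, and Section IV establishes the locking phenomenon and its threshold. The worst-case ratios are derived in Section V, and Section VI concludes. Two technical lemmas are proved in the Appendix.

## II. Model description and prior work

There are task types $i=1,\dots,M$ and clusters $j=1,\dots,N$. A server of cluster $j$ processes type $i$ at rate $\mu_{ij}>0$. Keeping $s_j$ servers active costs $c_j(s_j)$, where $c_j$ is strictly increasing and convex with a locally Lipschitz derivative. We write $c(s)=\sum_jc_j(s_j)$.

Let $\Delta\subset\mathbb R^N$ be the unit simplex, $\pi$ the Euclidean projection onto it, and $X_i$ the $i$-th row of a matrix $X$. For a constant load $\lambda$, we denote by $c^*(\lambda)$ the value of the following problem.

*Problem 1:* Minimize $c(s)$ subject to $s_j=\sum_i\lambda_ix_{ij}/\mu_{ij}$ for all $j$, and $X_i\in\Delta$ for all $i$.

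Fix peak rates $h_i>0$ and a ratio $\kappa>1$, and set $\ell_i=h_i/\kappa$. A load is *admissible* if it is measurable and $\ell_i\le\lambda_i(t)\le h_i$ for all $i$ and $t$. The long-run cost of a trajectory is

$$J:=\limsup_{t\to\infty}\frac1t\int_0^tc(s(t'))\,dt'.$$

### A. The proximal controller

The state consists of cluster sizes $s\ge0$, queues $Q=(q_{ij})\ge0$, and auxiliary matrices $\beta\ge0$ and $\gamma$, with $\gamma_i\in\Delta$.

Column $j$ of the schedule $R=(r_{ij})$ is the projection of column $j$ of $\beta+Q$ onto $\{r\ge0:\sum_ir_i/\mu_{ij}=s_j\}$. Explicitly,

$$r_{ij}=\left[\beta_{ij}+q_{ij}-\frac{\theta_j}{\mu_{ij}}\right]^+,\qquad\sum_i\frac{r_{ij}}{\mu_{ij}}=s_j.\tag{1}$$

Here $\theta_j$ is the smallest number that satisfies the constraint. It is a locally Lipschitz function of the state [5, Props. 8 and 10].

The dispatcher sends a fraction $p_{ij}$ of type $i$ to cluster $j$, where

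$$P_i=\pi(\gamma_i-g_iQ_i)\tag{2}$$

for a gain $g_i$ specified below. The dynamics are

$$\dot s_j=[\theta_j-c_j'(s_j)]^+_{s_j},\tag{3a}$$
$$\dot\gamma_{ij}=p_{ij}-\gamma_{ij},\tag{3b}$$
$$\dot\beta_{ij}=r_{ij}-\beta_{ij},\tag{3c}$$
$$\dot q_{ij}=[\lambda_i(t)p_{ij}-r_{ij}]^+_{q_{ij}}.\tag{3d}$$

The notation $[z]^+_x$ stands for $z$ if $x>0$, and for $\max\{z,0\}$ if $x=0$. We will repeatedly use

$$(x-\hat x)[z]^+_x\le(x-\hat x)z\qquad\forall\,x,\hat x\ge0.\tag{4}$$

Equations (1)–(3) are the dynamics (9) of [5], with the dispatcher given there by (13) and (9b′). As in that paper, capacity allotted to an empty queue may sit idle.

### B. Choices of dispatcher gain

Let $q_i=\sum_jq_{ij}$. The implementation in [5] uses $g_i=\tau_i/q_i$, where $\tau_i$ is the mean queueing delay of type $i$. We consider two versions of this rule and one alternative.

- *Instantaneous gain.* Little's law is applied at each instant, so $\tau_i=q_i/\lambda_i$ and $g_i=1/\lambda_i(t)$. This is the fluid law derived in [5].
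- *Windowed gain.* For practical use, [5] proposes a running average of delays. We model it by Little's law over the window $I_t=[(t-\Theta)^+,t]$:
$$\tau_i(t)=\frac{\int_{I_t}q_i}{\int_{I_t}\lambda_i},\qquad g_i=\frac{\tau_i}{\max\{q_i,\sigma\}}.\tag{5}$$
The guard $\sigma>0$ prevents division by zero and may be arbitrarily small.
- *Constant gain.* Each $g_i$ is a fixed positive number.

Solutions are understood to be absolutely continuous. Apart from the positive projections, the field is locally Lipschitz in the state, or in its history in the case of (5). Local existence and uniqueness follow by Picard iteration with the one-dimensional reflection map.

## III. An upper bound on the cost

*Lemma 1:* For every fixed $x\in\Delta$ and almost every $t$,

$$\frac{d}{dt}\frac12\|\gamma_i-x\|^2\le g_i\langle Q_i,x-P_i\rangle-\|P_i-\gamma_i\|^2.$$

*Proof:* The left-hand side equals $\langle P_i-x,P_i-\gamma_i\rangle-\|P_i-\gamma_i\|^2$. Since (2) is a projection, $\langle P_i-x,P_i-\gamma_i+g_iQ_i\rangle\le0$. ∎

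*Theorem 2:* Consider an admissible load, and gains $g_i(t)$ bounded away from zero and infinity. Define the effective load

$$\lambda_i^e:=\Big(\sup_tg_i(t)\Big)\Big(\sup_t\frac{\lambda_i(t)}{g_i(t)}\Big).$$

Then every solution of (3) is bounded and satisfies $J\le c^*(\lambda^e)$. In particular, $J\le c^*(\kappa h)$ for the instantaneous gain, and $J\le c^*(h)$ for a constant gain.

*Proof:* Let $\omega_i=\sup_t\lambda_i(t)/g_i(t)$, so that $\lambda_i\le\omega_ig_i\le\lambda_i^e$. Take any $\hat\gamma_i\in\Delta$ and $\hat R\ge0$, put $\hat s_j=\sum_i\hat r_{ij}/\mu_{ij}$, and define

$$V=\frac12\sum_i\omega_i\|\gamma_i-\hat\gamma_i\|^2+\frac12\|\beta-\hat R\|^2+\frac12\|s-\hat s\|^2+\frac12\|Q\|^2.$$

By Lemma 1, the derivative of the first term is at most $\sum_{i,j}q_{ij}(\lambda_i^e\hat\gamma_{ij}-\lambda_ip_{ij})$.

From (1) we have $(r_{ij}-\hat r_{ij})(r_{ij}-\beta_{ij}-q_{ij}+\theta_j/\mu_{ij})\le0$. Hence the derivative of the second term is at most

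$$\langle Q,R-\hat R\rangle-\langle\theta,s-\hat s\rangle-\|R-\beta\|^2.$$

By (4) and convexity, the derivative of the third is at most $\langle\theta,s-\hat s\rangle+c(\hat s)-c(s)$. That of the fourth is $\sum_{i,j}q_{ij}(\lambda_ip_{ij}-r_{ij})$. Adding them gives

$$\dot V\le c(\hat s)-c(s)+\sum_{i,j}q_{ij}(\lambda_i^e\hat\gamma_{ij}-\hat r_{ij})-\|R-\beta\|^2.\tag{6}$$

First choose $\hat r_{ij}=\lambda_i^e\hat\gamma_{ij}+1$. Since $c$ is coercive and $0\le r_{ij}\le\mu_{ij}s_j$, the right-hand side of (6) is negative outside a bounded set of states. The solution is therefore bounded.

Next let $\hat\gamma$ solve Problem 1 for $\lambda^e$, and choose $\hat r_{ij}=\lambda_i^e\hat\gamma_{ij}$. Integrating (6) gives $\int_0^tc(s)\le t\,c^*(\lambda^e)+V(0)$.

Finally, $c^*$ is nondecreasing. We have $\lambda_i^e\le h_i^2/\ell_i=\kappa h_i$ for the instantaneous gain, and $\lambda_i^e\le h_i$ for a constant gain. ∎

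## IV. Locking into a suboptimal routing

We now show that the factor $\kappa$ reflects the true behavior of the controller. Let $M=N$, and consider any one-to-one matching of types to clusters. After relabeling, it sends type $i$ to cluster $i$; this cluster need not hold the data of type $i$. Define

$$m_j=\mu_{jj},\qquad s_j^0=\frac{h_j}{m_j},\qquad\nu_{ij}=\frac{c_j'(s_j^0)}{\mu_{ij}}>0.$$

Thus $s^0$ is the capacity that the matching needs at peak load, and $\nu_{ij}$ is the corresponding marginal cost of serving type $i$ at cluster $j$. The matching is suboptimal at peak load whenever $\nu_{ii}>\nu_{ij}$ for some $i\ne j$.

Throughout this section and the Appendix, the controller runs with cost $\epsilon c$, so $c_j'$ is replaced by $\epsilon c_j'$ in (3a). This scaling preserves the solutions of Problem 1 and multiplies the equilibrium queues by $\epsilon$. Small $\epsilon$ is therefore the regime of short delays.

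### A. Locking under periodic bursts

Consider the admissible load with period $T$ and duty cycle $f$ given, for $n=0,1,\dots$, by

$$\lambda_i(t)=\begin{cases}h_i&\text{if } nT\le t<(n+f)T,\\ \ell_i&\text{if }(n+f)T\le t<(n+1)T.\end{cases}\tag{7}$$

We call the intervals of the first kind *bursts*.

*Theorem 3:* Suppose that one of the following holds.

(I) The gain is instantaneous, and
$$\nu_{ii}<\kappa\,\nu_{ij}\qquad\forall\,i\ne j.\tag{8}$$

(W) The gain is windowed, with $0<\sigma\le\epsilon\min_i\nu_{ii}/3$. No condition is imposed on the matching.

Then there exist $f\in(0,1/2)$ and $\Theta_0,K>0$, depending only on $(\mu,c,h,\kappa)$, with the following property. Let $0<T\le\Theta\le\Theta_0$ and $0<\epsilon\le T^2$, where $\Theta:=T$ in case (I). Under the load (7), there is a nonempty, relatively open set of initial states whose solutions satisfy, for all $t>0$,

$$\|P-I\|\le K\epsilon,\qquad\|s-s^0\|+\|R-\operatorname{diag}(h)\|\le K\epsilon/T.\tag{9}$$

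Informally, case (I) works as follows. Each cluster settles just below its peak requirement, so $q_{ii}$ builds up only during bursts and has time average $\epsilon\nu_{ii}$. An alternative queue $q_{ij}$ carries little traffic and stays nearly constant. Its scheduler responds to time averages, and expands service only if $q_{ij}>\epsilon\nu_{ij}$. The dispatcher weights time by $1/\lambda_i$, which discounts the bursts, and favors cluster $j$ only if $q_{ij}$ is below roughly $\epsilon\nu_{ii}/\kappa$. Under (8), no queue length persuades both agents. In case (W), the signal $g_iq_{ii}$ is capped at $\tau_i$, so rare bursts are almost ignored.

For the proof we introduce the variables

$$w_j=q_{jj},\qquad k_j=s_j-\frac{\beta_{jj}}{m_j},\qquad v_j=h_j-m_js_j+a_jm_jk_j,\tag{10}$$

where $a_j=m_j^2/(1+m_j^2)$. Here $v_j$ measures the capacity deficit at peak load. Its nominal value is

$$v_j^*=\frac{2\epsilon\nu_{jj}}{f^2T}.$$

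Choose numbers $\hat\nu_i>0$ with $\hat\nu_i<\nu_{ij}$ for all $j\ne i$. In case (I), require also $\hat\nu_i>\nu_{ii}/\kappa$, which is possible by (8). Set $\omega_i=\ell_i^2$ in case (I) and $\omega_i=\ell_ih_i$ in case (W). With $e_i$ the $i$-th unit vector, define

$$U=\frac12\sum_i\omega_i\|\gamma_i-e_i\|^2+\frac12\sum_{i\ne j}\left[\beta_{ij}^2+(q_{ij}-\epsilon\hat\nu_i)^2\right]+\frac12\sum_ja_jk_j^2.$$

Let $\rho=\epsilon f^{-3/2}$. The initial states in Theorem 3 are those with

$$\sqrt U<\rho,\qquad|v_j-v_j^*|<\epsilon,\qquad w_j<\epsilon T\qquad\forall\,j.\tag{11}$$

This set is relatively open. For small $\Theta_0$ it contains the state with $\gamma=I$, $\beta=\operatorname{diag}(h_j-v_j^*)$, $s_j=\beta_{jj}/m_j$, $w_j=0$, and $q_{ij}=\epsilon\hat\nu_i$ for $i\ne j$.

For a solution starting in (11), let $[0,t^*)$ be the maximal interval on which it exists and satisfies

$$\sqrt U<2\rho,\qquad|v_j-v_j^*|<\frac{\epsilon}{\sqrt T},\qquad w_j<\frac{3\epsilon\nu_{jj}}f\qquad\forall\,j.\tag{12}$$

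Below, $C$ and $\eta$ denote positive constants that depend only on $(\mu,c,h,\kappa)$ and may change from line to line. Constants in $O(\cdot)$ may also depend on $f$, and $o(\cdot)$ refers to $\Theta\to0$ with $f$ fixed. Both are uniform in time, in the solution, and in the permitted values of $T,\epsilon,\sigma$. Note that $\epsilon/T\le T=o(1)$.

The next two lemmas are proved in the Appendix.

*Lemma 4:* Fix $f\in(0,1/2)$. If $\Theta_0$ is small enough, the following hold on $[0,t^*)$.

(a) $\|P-I\|=O(\epsilon)$ and $\|s-s^0\|+\|R-\operatorname{diag}(h)\|=O(\epsilon/T)$. Every variable appearing in $U$ has derivative $O(\epsilon)$.

(b) During the $n$-th burst, $w_j(t)=v_j^*(t-nT)+o(\epsilon)$. Afterwards $w_j$ decreases to zero within time $O(\epsilon)$, and stays there until the next burst.

(c) $v_j=v_j^*+O(\epsilon)$.

*Lemma 5:* There exist $C,\eta>0$ such that, if $f$ is small enough and $\Theta_0$ is small enough depending on $f$, then

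$$\frac{U((n+1)T)-U(nT)}T\le-\eta\epsilon\sqrt{U(nT)}+\frac{C\epsilon^2}f\tag{13}$$

whenever $[nT,(n+1)T]\subset[\Theta,t^*)$.

*Proof of Theorem 3:* Fix $f$ small enough for Lemma 5 and such that $\eta f^{-1/2}>C$. The right-hand side of (13) is then negative whenever $\sqrt{U(nT)}\ge\rho$.

By Lemma 4(a), $\sqrt U$ changes by $o(\epsilon)$ over any interval of length $2\Theta$. In particular, $\sqrt U\le\rho+o(\epsilon)$ up to the first multiple of $T$ that is at least $\Theta$. Over each later period, $\sqrt U$ either has a net decrease, or starts below $\rho$ and gains $o(\epsilon)$. By induction, $\sqrt U\le\rho+o(\epsilon)$ on all of $[0,t^*)$.

Lemma 4 also gives $|v_j-v_j^*|=O(\epsilon)$ and $w_j\le2\epsilon\nu_{jj}/f+o(\epsilon)$. For small $\Theta_0$, all inequalities in (12) therefore hold with a fixed margin on $[0,t^*)$. They also keep the state bounded, so $t^*=\infty$. Now (9) is Lemma 4(a). ∎

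### B. Sharpness of the threshold

If (8) is strictly reversed for a single pair, no admissible load can hold the controller at the matching.

*Proposition 6:* Consider the instantaneous gain, and suppose that $\nu_{ii}>\kappa\nu_{ij}$ for some $i\ne j$. There exists $\delta>0$ such that, for every $\epsilon>0$ and every admissible load, no solution satisfies

$$p_{ii}>0,\qquad r_{ii}>0,\qquad\|s-s^0\|\le\delta$$

for all sufficiently large $t$.

*Proof:* Choose $\delta$ so that $\|s-s^0\|\le\delta$ implies both $s>0$ and $c_i'(s_i)/\mu_{ii}-\kappa c_j'(s_j)/\mu_{ij}\ge\eta>0$. Suppose that the three conditions hold from some time on.

The projection (2) subtracts a common number from all coordinates and takes positive parts. Since $p_{ii}>0$,

$$h_i(\dot\gamma_{ij}-\dot\gamma_{ii})\ge\frac{h_i}{\lambda_i}(q_{ii}-q_{ij})\ge q_{ii}-\kappa q_{ij}.$$

Since $r_{ii}>0$ and $s>0$, equations (1), (3a) and (3c) give

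$$\dot\beta_{ii}+\frac{\dot s_i}{\mu_{ii}}=q_{ii}-\frac{\epsilon c_i'(s_i)}{\mu_{ii}},\qquad\dot\beta_{ij}+\frac{\dot s_j}{\mu_{ij}}\ge q_{ij}-\frac{\epsilon c_j'(s_j)}{\mu_{ij}}.$$

Consequently, the function

$$h_i(\gamma_{ij}-\gamma_{ii})-\Big(\beta_{ii}+\frac{s_i}{\mu_{ii}}\Big)+\kappa\Big(\beta_{ij}+\frac{s_j}{\mu_{ij}}\Big)$$

has derivative at least $\epsilon\eta$. This contradicts the boundedness proved in Theorem 2. ∎

## V. Consequences for implementation

Fix $\kappa>1$ and $d\ge2$. For each kind of gain, let $\Gamma$ be the supremum of $J/c^*(h)$ over all systems whose costs $c_j$ are positive multiples of $s_j^d$, all peak rates, all admissible loads and all initial states. For the windowed gain we fix the window $\Theta$ and include $\sigma$ in the supremum.

*Corollary 7:* The worst-case ratios to static peak provisioning are

$$\Gamma_{\rm constant}=1,\qquad\Gamma_{\rm instantaneous}=\kappa^d,\qquad\lim_{\Theta\downarrow0}\Gamma_{\rm windowed}(\Theta)=\infty.$$

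*Proof:* Since $c^*(\kappa h)=\kappa^dc^*(h)$, the first two upper bounds follow from Theorem 2.

For a constant gain, take $\lambda\equiv h$. The state is bounded and $\dot q_{ij}\ge h_ip_{ij}-r_{ij}$. Thus any limit point $(\bar P,\bar s)$ of the time averages satisfies $\bar s_j\ge\sum_ih_i\bar p_{ij}/\mu_{ij}$. Jensen's inequality gives $J\ge c(\bar s)\ge c^*(h)$.

For the other lower bounds, take $b>1$ and

$$\mu=\begin{bmatrix}1&b\\b&1\end{bmatrix},\qquad h=(1,1),$$

with cost $\epsilon(s_1^d+s_2^d)$. Serving each type at its fast cluster costs $2\epsilon b^{-d}$ at peak load. The slow matching has $s^0=(1,1)$ and $\nu_{ii}/\nu_{ij}=b$. Whenever Theorem 3 applies, it therefore gives, for small $T$, solutions whose ratio is at least $b^d(1-KT)^d$.

For the instantaneous gain, the theorem applies if $b<\kappa$. Let $T\to0$ and then $b\uparrow\kappa$.

For the windowed gain, it applies for every $b$. Letting $T\to0$ gives $\Gamma_{\rm windowed}(\Theta)\ge b^d$ for all $\Theta\le\Theta_0(b)$. ∎

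As an illustration, take the three-cluster service matrix simulated in [5], with local rate 2 and remote rate 1, together with equal peaks and equal costs. A cyclic shift serves every task remotely, and needs twice as many servers as the local assignment. With the instantaneous gain, the controller can be locked at this shift if $\kappa>2$, and cannot if $\kappa<2$. With a short enough window, it can be locked there for every $\kappa>1$.

*Remark 8:* The constant gain uses neither rates nor delays, and its routing fractions remain continuous in the state. For a constant load, $\lambda_iP_i$ minimizes

$$\langle Q_i,x\rangle+\frac1{2g_i\lambda_i}\|x-\lambda_i\gamma_i\|^2$$

over $x\in\lambda_i\Delta$. Hence the only role of Little's law is to hold the proximal weight $1/(g_i\lambda_i)$ at one, and Corollary 7 favors letting that weight vary with the load. Constant step sizes on routing probabilities are also used in [2], in a model without scheduling or right sizing.

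## VI. Conclusions

Under varying load, the use of Little's law changes what the proximal controller optimizes. With instantaneous estimates, its worst-case cost is that of the load $h_i^2/\ell_i$, the squared peak divided by the trough. With short averaging windows, no bound in terms of $\kappa$ and $d$ alone holds. A constant gain guarantees bounded queues and a cost no larger than that of peak provisioning.

Our lower bounds concern the fluid model and initial states near a matching. We have not shown that an admissible load can drive the system there from an optimal equilibrium. Long averaging windows and stochastic arrivals also remain open.

## Appendix

### A. Proof of Lemma 4

*Proof:* By (12), the quantities $\gamma-I$, $Q$, $k$ and the off-diagonal entries of $\beta$ are $O(\epsilon)$, while $v=O(\epsilon/T)$. Then (10) gives $s=s^0+O(\epsilon/T)$, and in particular $s>0$.

Column $j$ of $\beta+Q$ lies within $O(\epsilon)$ of the feasible schedule $m_js_je_j$. Projections are nonexpansive, so

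$$r_{ij}=O(\epsilon)\quad(i\ne j),\qquad r_{jj}=h_j-v_j+O(\epsilon)>0.\tag{14}$$

Similarly, $\|P_i-\gamma_i\|\le g_i\|Q_i\|=O(\epsilon)$. In case (W) this uses $g_i\|Q_i\|\le\tau_i\le\sup_{I_t}q_i/\ell_i$.

Define

$$u_j=\sum_{i\ne j}\frac{r_{ij}}{\mu_{ij}},\qquad F_j=m_jw_j-\epsilon c_j'(s_j).$$

Because $c_j'$ is locally Lipschitz and $\epsilon/T\le T$,

$$F_j=m_j(w_j-\epsilon\nu_{jj})+O(\epsilon T).\tag{15}$$

We have $r_{jj}=m_j(s_j-u_j)$ and $\beta_{jj}=m_j(s_j-k_j)$. Since $r_{jj}>0$, equation (1) gives

$$\theta_j=m_jw_j+m_j^2(u_j-k_j).\tag{16}$$

Thus $\dot s_j=m_j^2(u_j-k_j)+F_j$ and $\dot\beta_{jj}=-m_j(u_j-k_j)$. Substituting in (10),

$$\dot k_j=(1+m_j^2)(u_j-k_j)+F_j,\qquad\dot v_j=-\frac{a_j}{m_j}F_j.\tag{17}$$

Both derivatives are $O(\epsilon)$. By (3) and the preceding bounds, so are those of $\gamma$ and of the off-diagonal entries of $\beta$ and $Q$. This proves (a).

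By (14), the diagonal queues obey

$$\dot w_j=[\lambda_j-h_j+v_j+O(\epsilon)]^+_{w_j}.$$

Suppose that $w_j(nT)\le\epsilon T$, which holds for $n=0$. During the burst, the expression in brackets is $v_j(nT)+O(\epsilon)$, which is positive by (12). Therefore

$$w_j(t)=v_j(nT)(t-nT)+O(\epsilon T)=v_j^*(t-nT)+O(\epsilon\sqrt T).\tag{18}$$

After the burst, the expression in brackets is at most $-(h_j-\ell_j)/2$. The queue empties within time $O(\epsilon)=o(T)$ and stays empty, so $w_j((n+1)T)=0$. Part (b) follows by induction.

For (c), let $\xi_n=v_j(nT)-v_j^*$. The draining phase contributes $O(\epsilon^2/T)=O(\epsilon T)$ to the mean of $w_j$ over a period. By the first equality in (18), that mean is

$$\epsilon\nu_{jj}+\tfrac12f^2T\xi_n+O(\epsilon T).$$

Integrating the equation for $v_j$ in (17) and using (15), we get

$$\xi_{n+1}=\left(1-\tfrac12a_jf^2T^2\right)\xi_n+O(\epsilon T^2).$$

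Since $|\xi_0|<\epsilon$, summing the geometric series gives $\xi_n=O(\epsilon)$ uniformly in $n$. Within a period $v_j$ changes by $O(\epsilon T)$, which proves (c). ∎

### B. Proof of Lemma 5

*Proof:* Fix a period $[nT,(n+1)T]\subset[\Theta,t^*)$, and denote means over it by a bar. Let $B=[nT,(n+2f)T]$, and put

$$x=\sum_{i\ne j}\big(\gamma_{ij}(nT)+\beta_{ij}(nT)\big),\qquad y=\sum_{i\ne j}q_{ij}(nT).$$

By Lemma 4(a), the variables in $U$ change by $o(\epsilon)$ over $[nT-\Theta,(n+1)T]$. By Lemma 4(b) and (12), $w_j$ vanishes on the part of the period outside $B$, and

$$\overline{w_j}=\epsilon\nu_{jj}+o(\epsilon),\qquad\overline{w_j^2}\le C\epsilon^2/f.\tag{19}$$

The first estimate holds on any interval of length $T$ in $[0,t^*)$. Times outside bursts contribute only $o(\epsilon)$ to it.

*Step 1: the gains.* We claim that

$$\omega_ig_i\ge\lambda_i\quad\text{outside }B.\tag{20}$$

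In case (I), both sides equal $\ell_i$ there.

In case (W), let $A_i(t)$ be the mean of $q_i$ over $I_t$, so that $A_i/h_i\le\tau_i\le A_i/\ell_i$. The window contains $\lfloor\Theta/T\rfloor\ge\Theta/(2T)$ disjoint intervals of length $T$, and is covered by $\lceil\Theta/T\rceil\le2\Theta/T$ of its subintervals of that length. Hence

$$\sum_{j\ne i}q_{ij}(t)+\frac{\epsilon\nu_{ii}}3\le A_i(t)\le C(\epsilon+y).\tag{21}$$

Outside $B$ we have $w_i=0$, so $A_i\ge\max\{q_i,\sigma\}$ and $g_i\ge1/h_i$. This proves (20).

Now define, for $i\ne j$,

$$G_{ij}=\omega_ig_iw_i+h_iq_{ij}\mathbf 1_B-\epsilon\ell_i\hat\nu_i,\qquad E_{ij}=\epsilon\hat\nu_i-\frac{m_jw_j}{\mu_{ij}}.$$

By (20), throughout the period,

$$\omega_ig_i(w_i-q_{ij})+\lambda_i(q_{ij}-\epsilon\hat\nu_i)\le G_{ij}.\tag{22}$$

In case (I), we have $\omega_ig_i\le\ell_i$ always and $\omega_ig_i=\ell_i/\kappa$ during bursts. Thus $\overline{\omega_ig_iw_i}=\epsilon\ell_i\nu_{ii}/\kappa+o(\epsilon)$, where $\nu_{ii}/\kappa<\hat\nu_i$.

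In case (W), (5) and (21) give $g_iw_i\le\tau_i\mathbf 1_B\le C(\epsilon+y)\mathbf 1_B$. Thus $\overline{\omega_ig_iw_i}\le Cf(\epsilon+y)$.

In both cases, for small $f$,

$$\overline{G_{ij}}\le-\eta\epsilon+Cfy,\qquad\overline{G_{ij}^2}\le C\left(\frac{\epsilon^2}f+fy^2\right).\tag{23}$$

Since $m_j\nu_{jj}/\mu_{ij}=\nu_{ij}>\hat\nu_i$, equations (19) and (15) also give

$$\overline{E_{ij}}\le-\eta\epsilon,\qquad\overline{E_{ij}^2}\le\frac{C\epsilon^2}f,\qquad\overline{F_j}=o(\epsilon).\tag{24}$$

*Step 2: the derivative of $U$.* Lemma 1, applied at the point $e_i$, gives

$$\frac d{dt}\frac12\|\gamma_i-e_i\|^2\le\sum_{j\ne i}\left[g_ip_{ij}(w_i-q_{ij})-(p_{ij}-\gamma_{ij})^2\right].$$

By (1), $r_{ij}(r_{ij}-\beta_{ij})=r_{ij}(q_{ij}-\theta_j/\mu_{ij})$. Together with (4), this yields for $i\ne j$

$$\frac d{dt}\frac12\left[\beta_{ij}^2+(q_{ij}-\epsilon\hat\nu_i)^2\right]\le\lambda_ip_{ij}(q_{ij}-\epsilon\hat\nu_i)+r_{ij}\Big(\epsilon\hat\nu_i-\frac{\theta_j}{\mu_{ij}}\Big)-(r_{ij}-\beta_{ij})^2.$$

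For each $j$, the terms containing $\theta_j$ sum to $-u_j\theta_j$. By (16) and (17),

$$-u_j\theta_j+a_jk_j\dot k_j=-m_ju_jw_j+a_jk_jF_j-m_j^2(u_j-k_j)^2.$$

Combining these relations, and using (22) with $p_{ij}\ge0$,

$$\begin{aligned}\dot U\le{}&\sum_{i\ne j}\left[p_{ij}G_{ij}-\omega_i(p_{ij}-\gamma_{ij})^2+r_{ij}E_{ij}-(r_{ij}-\beta_{ij})^2\right]\\&+\sum_j\left[a_jk_jF_j-m_j^2(u_j-k_j)^2\right].\end{aligned}$$

Young's inequality now gives

$$\dot U\le\sum_{i\ne j}\left[\gamma_{ij}G_{ij}+\beta_{ij}E_{ij}+\frac{G_{ij}^2}{4\omega_i}+\frac{E_{ij}^2}2\right]+\sum_ja_jk_jF_j-D,\tag{25}$$

where

$$D=\frac12\sum_{i\ne j}(r_{ij}-\beta_{ij})^2+\sum_jm_j^2(u_j-k_j)^2.$$

*Step 3: averaging.* Let $z=(\overline D)^{1/2}$. Since $G$, $E$ and $F$ are $O(\epsilon)$, replacing $\gamma_{ij}$, $\beta_{ij}$ and $k_j$ by their values at $nT$ in the products with them in (25) causes an error $o(\epsilon^2)$. Taking means and applying (23) and (24), we obtain

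$$\overline{\dot U}\le-\eta\epsilon x-z^2+C\left(fxy+fy^2+\frac{\epsilon^2}f\right).\tag{26}$$

From (1) and (16), for $i\ne j$,

$$q_{ij}\le r_{ij}-\beta_{ij}+\frac{\theta_j}{\mu_{ij}}\le C(\sqrt D+w_j).$$

Moreover,

$$|k_j|\le u_j+|u_j-k_j|\le C\Big(\sum_{i\ne j}\beta_{ij}+\sqrt D\Big).$$

Take means in both inequalities, and use (19), Jensen's inequality and $\|\gamma_i-e_i\|\le2\sum_{j\ne i}\gamma_{ij}$. The result is

$$y\le C(z+\epsilon),\qquad\sqrt{U(nT)}\le C(x+z+\epsilon).\tag{27}$$

By (12) we also have $x\le C\epsilon f^{-3/2}$. For small $f$, the terms of (26) that involve $y$ therefore satisfy

$$C(fxy+fy^2)\le\frac{z^2}2+C(f^2x^2+f\epsilon x+\epsilon^2)\le\frac{z^2}2+C\sqrt f\,\epsilon x+C\epsilon^2.$$

Decreasing $f$ if necessary, (26) becomes

$$\overline{\dot U}\le-\frac\eta2\epsilon x-\frac{z^2}2+\frac{C\epsilon^2}f.$$

Finally, $z^2/2\ge\epsilon z-\epsilon^2/2$, and the second inequality in (27) gives (13). ∎
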